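# Optimal Dual Gap Rates, up to a Logarithm, for Lipschitz Pseudomonotone Equilibrium and Bilevel Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, the best dimension-free rate for the dual (Minty) gap of pseudomonotone equilibrium problems on a bounded closed convex subset of a Hilbert space. The bifunctions are assumed to be Lipschitz, convex in the second variable and pseudomonotone on a neighbourhood of the set. We show that $N$ subgradient evaluations give a gap of order $N^{-1/2}\log N$. Apart from the logarithm, this is the rate of nonsmooth convex minimization. For bilevel problems that are pseudomonotone at both levels, and for $N^{-1/2}\le\beta\le N^{-1/4}$, the same method gives a lower-level gap $O(\beta\log N)$ and an upper-level gap $O(\log N/(\beta\sqrt N))$. It needs no error bound and no knowledge of Lipschitz constants. We prove that both results are optimal among deterministic subgradient methods up to the logarithm, the first even for variational inequalities with a Lipschitz operator. Only oracle calls are counted: the auxiliary computations of the method are not polynomial in $N$.

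**2020 Mathematics Subject Classifications:** 47J20, 90C33, 65K15, 90C60

**Key Words and Phrases:** Bilevel equilibrium problem, pseudomonotone bifunction, dual gap function, oracle complexity, optimal rate

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f$ and $g$ be bifunctions that vanish on the diagonal. The Equilibrium Problem (EP) asks for $x\in C$ such that

$$g(x,y)\ge 0\quad\forall y\in C. \tag{1}$$

We write $S$ for its solution set. Problem (1) includes convex minimization, with $g(x,y)=\varphi(y)-\varphi(x)$, and variational inequalities, with $g(x,y)=\langle F(x),y-x\rangle$ (see [1]). The Bilevel Equilibrium Problem (BEP) of Chadli et al. [2] asks for $x\in S$ such that

$$f(x,y)\ge 0\quad\forall y\in S. \tag{2}$$

Its solution set is denoted by $\Gamma$.

Yuying et al. [3] and Anh and An [4] developed extragradient methods for (2). Recently, Owolabi, Oyewole, Abass and Moshokoa [5] proposed an inertial method that needs no lower-level Lipschitz constants and also handles a monotone inclusion. They take $f$ strongly monotone and $g$ pseudomonotone with respect to the solution set. Their aims are to go beyond monotonicity and to converge quickly, but their convergence theorem contains no rate. This raises the question studied here: how fast can (1) and (2) be solved for pseudomonotone data, and what is lost in comparison with monotone data?

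Rates for monotone problems are usually stated for the dual gap functions

$$G_g(x)=\sup_{y\in C}g(y,x),\qquad G_f(x)=\sup_{y\in S}f(y,x).$$

If $g$ is monotone and $\zeta$ is a subgradient of $g(z,\cdot)$ at $z$, then

$$g(y,z)\le\langle\zeta,z-y\rangle\quad\forall y\in C. \tag{3}$$

Summing (3) along $N$ projected subgradient steps gives $G_g=O(N^{-1/2})$ at the average of the iterates, for Lipschitz $g$ and bounded $C$. This order is optimal already for convex minimization [6]. For monotone Lipschitz operators, Nemirovski [7] obtained $O(N^{-1})$.

For a convex upper level over a monotone variational inequality, Kaushik and Yousefian [8] obtained the lower-level rate $O(N^{-b})$ together with the upper-level rate $O(N^{b-1/2})$, where $0<b<1/2$. Faster rates hold when both levels have monotone Lipschitz operators [9, 10].

Inequality (3) fails for pseudomonotone data. Dang and Lan [11] obtained rates for the residual of such variational inequalities, but a small residual does not control the dual gap. For instance, take $C=[0,1]$ and

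$$F(x)=\delta+\max\{0,\tfrac14-|x-\tfrac14|\},\qquad 0<\delta\le\tfrac14 .$$

This operator is pseudomonotone and $1$-Lipschitz, and $S=\{0\}$. On $[3/4,1]$ the residual is $\delta$, while $G_g\ge1/8$. The extragradient method, started at $1$ with step sizes at most $1$, needs at least $1/(4\delta)$ iterations to leave this interval. It therefore has no uniform rate for $G_g$.

Moreover, Anagnostides et al. [12, Proposition 1.15] showed that a small dual gap can require exponentially many evaluations in the dimension if one assumes only that a Minty solution exists. We know of no published dimension-free rate for the dual gap under pseudomonotonicity alone.

We show that pseudomonotonicity is enough to recover the nonsmooth monotone rates, up to a logarithm. Throughout, $C$ is bounded, $S$ is nonempty, and $f$ and $g$ are Lipschitz, convex in the second variable and pseudomonotone on a neighbourhood of $C$. The results are as follows.

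(i) For problem (1), $N$ subgradient evaluations give $G_g=O(N^{-1/2}\log N)$ (Theorem 1).

(ii) For problem (2) and $N^{-1/2}\le\beta\le N^{-1/4}$, they give $G_g=O(\beta\log N)$ and $G_f=O(\log N/(\beta\sqrt N))$ at the same point (Theorem 1).

(iii) Up to the logarithm, no deterministic subgradient method has a better dimension-free guarantee in (i), or improves both orders in (ii) (Theorem 2). The lower bound for (i) holds for Lipschitz operators, so the rate $O(N^{-1})$ of [7] does not extend to pseudomonotone operators.

(iv) With $\beta=N^{-1/4}$, all weak cluster points of the outputs solve (2). The outputs converge strongly if $f$ is strongly monotone (Corollary 1).

In place of (3), pseudomonotonicity gives a similar inequality for normalized subgradients, valid only on an unknown half-space that depends on $y$. Our method keeps a family of guesses of this half-space and queries a point at which their recommendations balance. A direct count of the necessary guesses loses a power of $N$. The main new step is a change of metric, performed without oracle calls, which forces the query points to span small volumes. For (i), a half-space can then be tracked along all $N$ queries with only $O(\sqrt N)$ corrections.

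Several ingredients come from earlier work. The geometric use of normalized subgradients goes back to Nesterov [13]. From online learning we borrow experts that may abstain [14], the weight update by a factor $1+x$ [15], predictions defined by a fixed point [16], and experts indexed by their correction times [17]. The rank-one change of metric is a form of Shor's space dilation [18]. The lower bounds use resisting oracles [6] and local smoothing [19].

## 2. Preliminaries

We write $s_+=\max\{s,0\}$, and $p\otimes p$ for the operator $x\mapsto\langle p,x\rangle p$. Logarithms are natural.

**Definition 1.** A bifunction $g$ is

(i) *pseudomonotone* on $U$ if $g(x,y)\ge0$ implies $g(y,x)\le0$ for all $x,y\in U$;

(ii) *$\mu$-strongly monotone* on $U$, where $\mu>0$, if $g(x,y)+g(y,x)\le-\mu\|x-y\|^2$ for all $x,y\in U$.

The subdifferential of $g(z,\cdot)$ at $z$ is denoted by $\partial_2g(z,z)$.

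**Definition 2.** An *oracle call* at $z\in C$ returns one element of $\partial_2g(z,z)$ and one element of $\partial_2f(z,z)$, according to fixed but arbitrary selections. A *deterministic subgradient method* knows $C$, and chooses its query points and its output in $C$ as functions of the previous answers.

The first lemma is standard.

**Lemma 1.** *Let $K$ be a nonempty bounded closed convex subset of a Hilbert space. Let $W:K\to\mathbb R$ be continuous, with $W+n\|\cdot\|^2$ concave for some $n>0$. Then $W$ has a unique maximizer $Y^*$, and*

$$W(Y)\le W(Y^*)-n\|Y-Y^*\|^2\quad\forall Y\in K.$$

**Lemma 2.** *Let $M$ be a symmetric operator on a Euclidean space, with $0\prec M\preceq I$. Let $z_1,\dots,z_m$ be linearly independent, and let $\rho_i$ be the distance from $z_i$ to the span of $z_1,\dots,z_{i-1}$. Then*

$$\det M\cdot\prod_{i=1}^m\rho_i^2\le\prod_{i=1}^m\langle Mz_i,z_i\rangle .$$

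*Proof.* Let $M_0$ be the compression of $M$ to the span of the $z_i$. The matrix $(\langle Mz_i,z_j\rangle)_{i,j}$ has determinant $\det M_0\cdot\prod_i\rho_i^2$. By Hadamard's inequality, this is at most the product of its diagonal entries. By Cauchy interlacing, $\det M_0$ is at least the product of the $m$ smallest eigenvalues of $M$. The other eigenvalues are at most $1$, so $\det M_0\ge\det M$. ∎

## 3. Proposed Method

**Assumption 1.** The set $C$ is nonempty, closed and convex, with diameter at most $R$. For some $0<\varrho\le R$, put $U=\{x:\operatorname{dist}(x,C)\le\varrho\}$.

**Assumption 2.** The bifunction $g:U\times U\to\mathbb R$ satisfies the following conditions, and so does $f$:

(i) $g(x,x)=0$ and $g(x,\cdot)$ is convex for each $x\in U$;

(ii) $|g(x,y)-g(x',y')|\le\Lambda(\|x-x'\|+\|y-y'\|)$ on $U\times U$, where $\Lambda>0$;

(iii) $g$ is pseudomonotone on $U$.

**Assumption 3.** The solution set $S$ of (1) is nonempty.

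Points of $C$ are interior to $U$. Hence $g(x,\cdot)$ and $f(x,\cdot)$ have subgradients there, all of norm at most $\Lambda$. Let $u(z)$ and $v(z)$ be the oracle's elements of $\partial_2g(z,z)$ and $\partial_2f(z,z)$, each divided by its norm. A zero vector is left unchanged.

To describe the method, we translate and rescale so that

$$0\in C,\qquad R=1. \tag{4}$$

Fix an integer $n\ge2$ and parameters

$$N=n^2,\qquad \frac1n\le\beta\le\frac1{\sqrt n},\qquad \kappa=\frac1{\beta n}.$$

Then

$$\frac1n\le\beta\le\kappa\le1,\qquad \kappa\beta N=n\le\beta N,\qquad \kappa^{-2}\le n. \tag{5}$$

The method uses two finite families of *experts*, $\mathcal E_g$ and $\mathcal E_f$, regarded as disjoint. An expert $h$ consists of a set $J\subset\{1,\dots,N\}$ and numbers

$$\theta_i\in\{-1,-1+\tfrac1N,\dots,1\},\qquad i\in\{0\}\cup J.$$

The family $\mathcal E_g$ contains all such data with $|J|\le56\beta N$, and its *tolerance* is $r=1/n$. The family $\mathcal E_f$ contains all such data with $|J|\le n$, and its tolerance is $r=\kappa$.

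Suppose that $z_1,\dots,z_{k-1}$ have been queried. Apply the Gram–Schmidt process to the points $z_i$ with $i\in J$ and $i<k$, in increasing order of $i$. Call the resulting vectors $e_i$, with $e_i=0$ when the residual is zero. The *activation* of $h$ in round $k$ is $a_{hk}\equiv0$ if $k\in J$, and otherwise

$$a_{hk}(z)=\min\Big\{1,\ \frac1r\Big(\theta_0+\sum_{i\in J,\ i<k}\theta_i\langle e_i,z\rangle-3r\Big)_+\Big\}. \tag{6}$$

Put $b_{hk}=1-a_{hk}$ for $h\in\mathcal E_g$, and $b_{hk}=0$ for $h\in\mathcal E_f$. Let $\pi_h$ be the reciprocal of the size of the family containing $h$.

**Algorithm 1.**

**Step 0:** Set $M=I$ and $k=1$.

**Step 1:** For each expert $h$, define on $C\times C$

$$
\begin{aligned}
W_h(y,y')={}&\sum_i\log\Big(1+\big\langle d_i,\ a_{hi}(z_i)(z_i-y)+b_{hi}(z_i)(z_i-y')\big\rangle\Big)\\
&-n\langle(2I-M)y,y\rangle-n\langle(2I-M)y',y'\rangle ,
\end{aligned}\tag{7}
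$$

where the sum runs over the queries made so far. Let $(y_h,y_h')$ be its maximizer, and compute

$$w_h=\pi_h\exp W_h(y_h,y_h'),\qquad Z=1+\sum_{h\in\mathcal E_g\cup\mathcal E_f}w_h,\qquad Z_g=\sum_{h\in\mathcal E_g}w_h,$$

$$\omega_h=\begin{cases}w_h/Z+\kappa w_h/Z_g,&h\in\mathcal E_g,\\ w_h/Z,&h\in\mathcal E_f.\end{cases}$$

**Step 2:** Find $z\in C$ such that

$$\sum_h\omega_h\big[a_{hk}(z)(z-y_h)+b_{hk}(z)(z-y_h')\big]=0. \tag{8}$$

**Step 3 (metric step):** Put $p=Mz$ and $q=\langle Mz,z\rangle$. If $q>1/n$, replace $M$ by $M-\frac12\,p\otimes p$ and return to Step 1 with the same $k$.

**Step 4 (query step):** Otherwise set $z_k=z$, call the oracle at $z_k$, and put

$$d_k=\tfrac14\big(u(z_k)+\beta v(z_k)\big).$$

If $k<N$, increase $k$ by one and return to Step 1. If $k=N$, output $\bar x=\frac1N\sum_{i=1}^Nz_i$.

**Remark 1.** Every step is well defined.

Suppose that $0\prec M\preceq I$. Then $\|p\|^2\le q\le1$ and $\langle p,x\rangle^2\le q\langle Mx,x\rangle$ for all $x$. The updated operator therefore lies between $\frac12M$ and $M$, so $0\prec M\preceq I$ holds throughout.

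Since $\|d_i\|\le\frac12$ and $a_{hi}+b_{hi}\le1$, the arguments of the logarithms in (7) lie in $[\frac12,\frac32]$. Thus Lemma 1 applies to $W_h$.

Finally, $\sum_h\omega_h\le2$ and

$$A(z):=\sum_h\omega_h\big(a_{hk}(z)+b_{hk}(z)\big)\ge\sum_{h\in\mathcal E_g}\omega_h\ge\kappa. \tag{9}$$

The map $z\mapsto A(z)^{-1}\sum_h\omega_h[a_{hk}(z)y_h+b_{hk}(z)y_h']$ is a continuous self-map of the convex hull of the finitely many points $y_h,y_h'$. Brouwer's theorem gives a solution of (8).

**Remark 2.** The method uses neither $\Lambda$ nor $\varrho$, and Steps 1–3 make no oracle calls. The number of experts is superpolynomial in $N$. Algorithm 1 therefore serves to determine the oracle complexity and is not proposed for practical computation.

## 4. Convergence Analysis

We begin with the replacement for (3). This lemma does not use the normalization (4).

**Lemma 3.** *Let $y,z\in C$.*

*(i) If $s\in S$, then $\langle u(z),z-s\rangle\ge0$.*

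*(ii) If $g(y,z)>0$, then $\langle u(z),z-y\rangle\ge\dfrac{\varrho}{\Lambda R}\,g(y,z)$. The same holds for $f$ and $v$.*

*Proof.* Let $\zeta\in\partial_2g(z,z)$ be the oracle's subgradient.

(i) We have $g(s,z)\ge0$, so $\langle\zeta,s-z\rangle\le g(z,s)\le0$.

(ii) Let $0\le\lambda<\min\{\varrho,g(y,z)/\Lambda\}$ and $\tilde y=y+\lambda u(z)\in U$. The Lipschitz condition gives $g(\tilde y,z)>0$, and pseudomonotonicity then gives $g(z,\tilde y)<0$. Hence $\langle\zeta,\tilde y-z\rangle<0$. It follows that $\zeta\ne0$ and $\langle u(z),z-y\rangle>\lambda$. Thus

$$\langle u(z),z-y\rangle\ge\min\{\varrho,\ g(y,z)/\Lambda\}.$$

The claim follows from $g(y,z)\le\Lambda R$ and $\varrho\le R$. ∎

In Lemmas 4–7 we assume (4). We follow the potential

$$\Phi=\log Z+\kappa\log Z_g,$$

which is recomputed after every metric step and every query step, including the last.

**Lemma 4.** *A query step increases $\Phi$ by at most $1/n$. A metric step decreases $\Phi$ by at least $\kappa q/8$.*

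*Proof.* As a function of the weights, $\Phi$ is concave, and $w_h\,\partial\Phi/\partial w_h=\omega_h$. If a superscript $+$ denotes the value after the step, then

$$\Phi^+-\Phi\le\sum_h\omega_h\Big(\frac{w_h^+}{w_h}-1\Big). \tag{10}$$

A query step adds $\log(1+\alpha_h)$ to $W_h$, where

$$\alpha_h(y,y')=\big\langle d_k,\ a_{hk}(z)(z-y)+b_{hk}(z)(z-y')\big\rangle .$$

The function $\alpha_h$ is $\frac12$-Lipschitz and at least $-\frac12$ on $C\times C$, so the added term is $1$-Lipschitz. Lemma 1 and the inequality $\tau-n\tau^2\le1/(4n)$ give

$$\frac{w_h^+}{w_h}\le e^{1/(4n)}\big(1+\alpha_h(y_h,y_h')\big).$$

By (8), $\sum_h\omega_h\alpha_h(y_h,y_h')=0$. Hence (10) yields $\Phi^+-\Phi\le2(e^{1/(4n)}-1)\le1/n$.

A metric step subtracts $\frac n2(\langle p,y\rangle^2+\langle p,y'\rangle^2)$ from $W_h(y,y')$. Since $\|p\|\le1$,

$$\langle p,y_h\rangle^2\le2\langle p,y\rangle^2+2\|y-y_h\|^2,$$

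and likewise for $y'_h$. By Lemma 1, the maximum of $W_h$ therefore decreases by at least $\frac n4(\langle p,y_h\rangle^2+\langle p,y_h'\rangle^2)$. As $n>1/q$, this is at least

$$X_h:=\frac{\langle p,y_h\rangle^2+\langle p,y_h'\rangle^2}{4q}.$$

From $\|p\|^2\le q$ we get $X_h\le\frac12$, and so $w_h^+/w_h\le e^{-X_h}\le1-X_h/2$.

By (8), $z$ is the barycentre of the points $y_h,y_h'$ with masses $\omega_ha_{hk}(z)$ and $\omega_hb_{hk}(z)$. Jensen's inequality, (9) and $\langle p,z\rangle=q$ give

$$\sum_h\omega_hX_h\ge\frac1{4q}\sum_h\omega_h\big[a_{hk}(z)\langle p,y_h\rangle^2+b_{hk}(z)\langle p,y_h'\rangle^2\big]\ge\frac{A(z)\langle p,z\rangle^2}{4q}\ge\frac{\kappa q}4 .$$

Substitution in (10) completes the proof. ∎

We shall use the elementary inequality

$$\log\Big(1+\frac{\sigma-\tau}4\Big)\ge\frac\sigma5-\frac\tau3,\qquad \sigma,\tau\in[0,1]. \tag{11}$$

It holds because $\log(1+\sigma/4)\ge\sigma\log(5/4)\ge\sigma/5$ and the logarithm is $\frac43$-Lipschitz on $[\frac34,\infty)$.

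**Lemma 5.** *Algorithm 1 terminates. At termination:*

*(i) $\log w_h\le7n$ for every expert $h$;*

*(ii) if $m$ of the query points are linearly independent and $\rho_1,\dots,\rho_m$ are the lengths of their Gram–Schmidt residuals, then $\prod_{i=1}^m\rho_i^2\le e^{56\beta N}n^{-m}$.*

*Proof.* Let $Q$ be the sum of the values $q$ over the metric steps performed so far. Initially $\max W_h=0$ for all $h$, so $\Phi=\log3$. There are at most $N$ query steps. By Lemma 4, at every moment

$$\Phi\le\log3+n-\frac{\kappa Q}8\le2n-\frac{\kappa Q}8. \tag{12}$$

Fix $s\in S$. Lemma 3(i) gives $\langle d_i,z_i-s\rangle\ge-\beta/4$. For $h\in\mathcal E_g$ we have $a_{hi}+b_{hi}=1$, so (7) and (11) give

$$W_h(s,s)\ge-\frac{\beta N}3-4n .$$

This holds for every member of $\mathcal E_g$. Hence, by (5),

$$\kappa\log Z_g\ge-\frac n3-4\kappa n\ge-5n. \tag{13}$$

Combining (12) and (13), we obtain $\log Z+\kappa Q/8\le7n$. This bounds $\log w_h$ by $7n$. Since $Z\ge1$, it also gives

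$$Q\le\frac{56n}\kappa=56\beta N .$$

Each metric step adds more than $1/n$ to $Q$. There are therefore finitely many of them, and the algorithm terminates.

For (ii), let $V$ be the finite-dimensional span of all points produced in Step 2. By induction, $M$ maps $V$ into itself. A metric step multiplies $\det(M|_V)$ by

$$1-\tfrac12\langle M^{-1}p,p\rangle=1-\tfrac q2\ge e^{-q}.$$

The final operator thus satisfies $\det(M|_V)\ge e^{-56\beta N}$. It also satisfies $\langle Mz_k,z_k\rangle\le1/n$ for every $k$, because this was true when $z_k$ was queried and $M$ only decreases. Lemma 2 gives (ii). ∎

The next lemma shows that the experts track every affine function with gradient of norm at most $1$.

**Lemma 6.** *Let $t(z)=t(0)+\langle\nu,z\rangle$, where $\|\nu\|\le1$, $t(0)\ge-1$ and $t\le1$ on $C$. Each of the two families contains an expert $h$ such that*

$$a_{hk}(z_k)>0\ \Longrightarrow\ t(z_k)>0\qquad(1\le k\le N), \tag{14}$$

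$$\sum_{k=1}^Nt(z_k)_+\le\sum_{k=1}^Na_{hk}(z_k)\,t(z_k)+7rN+|J|. \tag{15}$$

*Here $r$ is the tolerance of the family and $J$ is the index set of $h$.*

*Proof.* We construct $J$ from the completed run, going through $k=1,\dots,N$. Let $z_k^\perp$ be the component of $z_k$ orthogonal to the points $z_i$ with $i\in J$ and $i<k$. Put $k$ into $J$ exactly when $|\langle\nu,z_k^\perp\rangle|>r$.

For $i\in J$, write $\rho_i=\|z_i^\perp\|$ and $e_i=z_i^\perp/\rho_i$. These vectors are orthonormal, so

$$\rho_i|\langle\nu,e_i\rangle|>r,\qquad\sum_{i\in J}\langle\nu,e_i\rangle^2\le1. \tag{16}$$

Choose grid values $\theta_0$ and $\theta_i$ within $1/N$ of $t(0)$ and $\langle\nu,e_i\rangle$, respectively.

We check that $m=|J|$ is small enough for these data to belong to the family. For $\mathcal E_f$, (16) and $\rho_i\le1$ give $m\le\kappa^{-2}\le n$.

For $\mathcal E_g$, we may suppose that $m\ge1$. The arithmetic–geometric mean inequality gives $\prod_{i\in J}\langle\nu,e_i\rangle^2\le m^{-m}$. By (16) and Lemma 5(ii),

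$$\Big(\frac m{n^2}\Big)^m\le\prod_{i\in J}\rho_i^2\le e^{56\beta N}n^{-m}.$$

Thus $m\log(m/n)\le56\beta N$. If $m>56\beta N$, then $m>56n$ and $\log(m/n)>1$, which is a contradiction. Hence $m\le56\beta N$.

Now let $k\notin J$. We have

$$t(z_k)=t(0)+\sum_{i\in J,\ i<k}\langle\nu,e_i\rangle\langle e_i,z_k\rangle+\langle\nu,z_k^\perp\rangle ,$$

and therefore

$$\Big|t(z_k)-\theta_0-\sum_{i\in J,\ i<k}\theta_i\langle e_i,z_k\rangle\Big|\le\frac1N+\frac{\sqrt N}N+r\le3r .$$

By (6), a positive activation implies $t(z_k)>0$, and $t(z_k)\ge7r$ implies $a_{hk}(z_k)=1$. Hence $t(z_k)_+\le a_{hk}(z_k)t(z_k)+7r$.

For $k\in J$, the activation is zero and $t(z_k)_+\le1$. This proves (14), and summation gives (15). ∎

Call $(y,t)$ a *$u$-pair* if $y\in C$, the function $t$ is affine with gradient of norm at most $1$, and

$$\langle u(z),z-y\rangle\ge t(z)\quad\text{for every }z\in C\text{ with }t(z)>0 .$$

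Define *$v$-pairs* in the same way.

**Lemma 7.** *(i) Every $u$-pair $(y,t)$ satisfies $t(\bar x)\le2000\,\beta\log N$.*

*(ii) Every $v$-pair $(y,t)$ with $y\in S$ satisfies $t(\bar x)\le100\,\kappa\log N$.*

*Proof.* The definition of a pair implies $t\le1$ on $C$. If $t(0)<-1$, then $t<0$ on $C$ and there is nothing to prove. Otherwise, take the expert $h$ given by Lemma 6, from $\mathcal E_g$ in case (i) and from $\mathcal E_f$ in case (ii). Put

$$a_k=a_{hk}(z_k),\qquad\sigma_k=a_kt(z_k).$$

By (14), $\sigma_k\in[0,1]$. Since $t$ is affine, $Nt(\bar x)\le\sum_kt(z_k)_+$.

For $m\ge1$, the number of experts with $|J|\le m$ is at most

$$(2N+1)\big(1+N(2N+1)\big)^m\le N^{6m}. \tag{17}$$

(i) Fix $s\in S$. By (14), the definition of a $u$-pair and Lemma 3(i),

$$\big\langle d_k,\ a_k(z_k-y)+(1-a_k)(z_k-s)\big\rangle\ge\frac{\sigma_k-\beta}4 .$$

Evaluate (7) at $(y,s)$. Lemma 5(i), (11) and (17) give

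$$7n\ge\log\pi_h+W_h(y,s)\ge-336\,\beta N\log N+\frac15\sum_k\sigma_k-\frac{\beta N}3-4n .$$

As $n\le\beta N$ and $\log N\ge1$, it follows that $\sum_k\sigma_k\le1740\,\beta N\log N$. The remaining terms in (15) contribute at most $7n+56\beta N\le63\beta N$. This proves (i).

(ii) Since $y\in S$, Lemma 3(i) gives $\langle u(z_k),z_k-y\rangle\ge0$. Together with (14) and the definition of a $v$-pair, this yields

$$\langle d_k,\ a_k(z_k-y)\rangle\ge\frac{\beta\sigma_k}4 .$$

Evaluating (7) at $(y,0)$, we obtain in the same way

$$7n\ge\log\pi_h+W_h(y,0)\ge-6n\log N+\frac\beta5\sum_k\sigma_k-2n .$$

Since $n/\beta=\kappa N$, this gives $\sum_k\sigma_k\le75\,\kappa N\log N$. The remaining terms in (15) contribute at most $7\kappa N+n\le8\kappa N$. This proves (ii). ∎

We now drop the normalization (4). The definition of a pair is unchanged, and both bounds in Lemma 7 are multiplied by $R$.

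**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $N\ge4$ be a perfect square and let $N^{-1/2}\le\beta\le N^{-1/4}$. After $N$ oracle calls, Algorithm 1 returns $\bar x\in C$ such that*

$$G_g(\bar x)\le2000\,\frac{\Lambda R^2}\varrho\,\beta\log N,\qquad G_f(\bar x)\le100\,\frac{\Lambda R^2}\varrho\,\frac{\log N}{\beta\sqrt N}.$$

*In particular, for problem (1), the choice $f=0$ and $\beta=N^{-1/2}$ gives*

$$\sup_{y\in C}g(y,\bar x)\le2000\,\frac{\Lambda R^2}\varrho\,\frac{\log N}{\sqrt N}.$$

*Proof.* Fix $y\in C$, and let $\xi$ be a subgradient of $g(y,\cdot)$ at $\bar x$. Define

$$t(z)=\frac\varrho{\Lambda R}\big(g(y,\bar x)+\langle\xi,z-\bar x\rangle\big).$$

The gradient of $t$ has norm at most $1$, and convexity gives $t(z)\le\frac\varrho{\Lambda R}g(y,z)$ on $C$. By Lemma 3(ii), $(y,t)$ is a $u$-pair. Lemma 7(i) yields

$$\frac\varrho{\Lambda R}\,g(y,\bar x)=t(\bar x)\le2000\,R\beta\log N .$$

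Taking the supremum over $y\in C$ proves the first estimate. For the second, repeat the argument with $f$, with $y\in S$, and with Lemma 7(ii). ∎

To pass from gaps to solutions, we recall the usual Minty argument in quantitative form.

**Lemma 8.** *Let $K\subset C$ be convex, let $x\in K$, and put $\delta=\sup_{y\in K}g(y,x)$. Then $g(x,y)\ge-2\sqrt{\Lambda R\delta}$ for all $y\in K$. The same holds for $f$.*

*Proof.* Note that $0\le\delta\le\Lambda R$. For $\lambda\in(0,1]$ and $y_\lambda=x+\lambda(y-x)$, we have

$$0=g(y_\lambda,y_\lambda)\le(1-\lambda)g(y_\lambda,x)+\lambda g(y_\lambda,y)\le\delta+\lambda g(x,y)+\lambda^2\Lambda R .$$

Take $\lambda=\sqrt{\delta/(\Lambda R)}$ if $\delta>0$. If $\delta=0$, divide by $\lambda$ and let $\lambda\to0$. ∎

**Corollary 1.** *Under Assumptions 1–3, let $\bar x_n$ be the output for $N=n^2$ and $\beta=N^{-1/4}$. Every weak cluster point of $\{\bar x_n\}$ belongs to $\Gamma$. If $f$ is also strongly monotone on $C$, then $\bar x_n$ converges strongly to the unique point of $\Gamma$.*

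*Proof.* The functions $G_g$ and $G_f$ are convex and continuous on $C$, hence weakly lower semicontinuous. By pseudomonotonicity and Lemma 8, $S=\{x\in C:G_g(x)\le0\}$, so $S$ is closed and convex.

By Theorem 1, a weak cluster point $x^*$ satisfies $G_g(x^*)\le0$ and $G_f(x^*)\le0$. Thus $x^*\in S$, and Lemma 8 with $K=S$ gives $x^*\in\Gamma$. A cluster point exists because $C$ is bounded.

Suppose that $f$ is $\mu$-strongly monotone on $C$. Take any $x^*\in\Gamma$ and put

$$T(z)=f(x^*,z)+\mu\|z-x^*\|^2 .$$

If $z\in C$ and $T(z)>0$, then

$$T(z)\le-f(z,x^*)\le\Lambda\langle v(z),z-x^*\rangle .$$

The function $T$ is convex, and its subgradients at points of $C$ have norm at most $\Lambda+2\mu R$. Hence a supporting affine function of $T/(\Lambda+2\mu R)$ at $\bar x_n$ forms a $v$-pair with $x^*$. Lemma 7(ii) gives $\limsup_nT(\bar x_n)\le0$.

All weak cluster points lie in $S$, so weak lower semicontinuity gives $\liminf_nf(x^*,\bar x_n)\ge0$. It follows that $\|\bar x_n-x^*\|\to0$. Since $x^*\in\Gamma$ was arbitrary, this also proves uniqueness. ∎

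**Remark 3.** The problem in [5] also requires the solution to satisfy a monotone inclusion. When $f$ is strongly monotone, a common solution, if there is one, must be the single point of $\Gamma$. Under our assumptions it is therefore the limit in Corollary 1. The hypotheses differ from those of [5]: we require a bounded set, ordinary Lipschitz continuity and full pseudomonotonicity, but no Lipschitz-type three-point inequality and no weak continuity in the first variable.

## 5. Worst-Case Examples

Two examples show that the powers of $N$ in Theorem 1 are optimal. Both satisfy Assumptions 1–3 with $R=\varrho=3$ and $\Lambda=20$.

Each example depends on a sign vector $\sigma\in\{-1,1\}^d$ and an ordering $j_1,\dots,j_d$ of the coordinates of $\mathbb R^d$, where $d>N$. Put $\hat\sigma=\sigma/\sqrt d$. Given a deterministic method with $N$ calls, we choose these data as follows.

- Let $\zeta\in\mathbb R^d$ be the $k$-th query, or its $\mathbb R^d$-component. Choose $j_k$ to maximize $|\zeta_j|$ among the unused indices, and choose its sign so that $\sigma_{j_k}\zeta_{j_k}=-|\zeta_{j_k}|$.
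- Let $\bar\zeta$ be the output, or its $\mathbb R^d$-component. Order the remaining indices arbitrarily and choose their signs so that $\sigma_j\bar\zeta_j\le0$.

In each example we check that the $k$-th answer depends only on the first $k$ choices, so that this construction is consistent. If $\|\bar\zeta\|\le1$, the Cauchy–Schwarz inequality gives

$$\langle\hat\sigma,\bar\zeta\rangle\le\sqrt{N/d}. \tag{18}$$

**Example 1 (a Lipschitz operator).** Let $d=16N$, let $C$ be the unit ball of $\mathbb R^d$, and let $f=0$. Put

$$c=\frac1{4\sqrt d},\qquad\gamma=\frac c{4d},\qquad\lambda=\frac\gamma4,\qquad y^\circ=2c\sigma=\tfrac12\hat\sigma .$$

Consider the affine functions

$$\ell_0(x)=\gamma\big(1-\langle\hat\sigma,x\rangle\big),\qquad\ell_i(x)=c-i\gamma-\sigma_{j_i}x_{j_i}\quad(1\le i\le d).$$

Their maximum $\varphi$ is convex and $1$-Lipschitz. The map $P=I-\operatorname{prox}_{\lambda\varphi}$ is monotone and nonexpansive, and $\|P(x)\|\le\lambda$. The proximal point of $x$ thus lies in the closed ball of radius $\lambda$ about $x$. Consequently, $P(x)$ is determined by the restriction of $\varphi$ to that ball. Define

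$$F(x)=P(x)-\Big(\frac c2-\|x-y^\circ\|\Big)_+\hat\sigma,\qquad g(x,y)=\langle F(x),y-x\rangle .$$

On the ball of radius $c$ about $y^\circ$ we have $\ell_0>0$ and $\ell_i<0$ for $i\ge1$. Hence $P=-\lambda\gamma\hat\sigma$ on the ball of radius $c/2$ about $y^\circ$. At every point, therefore, $F$ is a positive multiple of the monotone map $P$. This makes $g$ pseudomonotone on $\mathbb R^d$.

The operator $F$ is $2$-Lipschitz and $\|F\|\le1$, so $g$ satisfies Assumption 2(ii) with constant $17$. The set $S$ is nonempty because $F$ is continuous and $C$ is compact and convex.

At the $k$-th query, $\ell_k$ exceeds every $\ell_i$ with $i>k$ by at least $\gamma$. It also exceeds $\ell_0$ by at least $\gamma$, because $\ell_k\ge c-d\gamma=3d\gamma$ and $\ell_0\le2\gamma$ there. Hence $\varphi=\max_{1\le i\le k}\ell_i$ within distance $\lambda$ of the query. The coordinate $j_k$ shows that the query is at distance at least $2c$ from $y^\circ$. The answer thus depends only on the first $k$ choices.

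By (18), the output $\bar x$ satisfies $\langle\hat\sigma,\bar x\rangle\le\frac14$. Therefore

$$G_g(\bar x)\ge\langle F(y^\circ),\bar x-y^\circ\rangle=\Big(\lambda\gamma+\frac c2\Big)\Big(\frac12-\langle\hat\sigma,\bar x\rangle\Big)\ge\frac c8=\frac1{128\sqrt N}.$$

**Example 2 (a linear upper level).** Let $N,\beta,\kappa$ be as in Section 3, and put

$$\varepsilon_1=\frac\beta8,\qquad\varepsilon_2=\frac\kappa8,\qquad c=\varepsilon_1\varepsilon_2,\qquad d=c^{-2}=4096N .$$

Then $\varepsilon_1\le\varepsilon_2\le\frac18$. Write $x=(\xi,\zeta)\in\mathbb R\times\mathbb R^d$, and let

$$C=\{(\xi,\zeta):0\le\xi\le1,\ \|\zeta\|\le1\},\qquad x^\circ=(1,0).$$

Define the convex $2$-Lipschitz functions

$$\varphi(x)=\max\Big\{0,\ -\xi,\ \max_j\,(c-\varepsilon_1\xi-\sigma_j\zeta_j)\Big\},\qquad t(x)=\varepsilon_1\big(1-\langle\hat\sigma,\zeta\rangle\big)-\frac{\varepsilon_1}{\varepsilon_2}\,\xi .$$

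The function $\varepsilon_2t$ is the mean of the last $d$ affine pieces of $\varphi$. Also, $\|\zeta\|\le4$ on $U$. Hence

$$t\le\varphi/\varepsilon_2\quad\text{and}\quad t\le5\varepsilon_1+\varphi\qquad\text{on }U. \tag{19}$$

If $\|x-x^\circ\|<\varepsilon_1/2$, then $\xi>15/16$, and each of the last $d$ pieces is at most $\varepsilon_1(\frac18-\frac{15}{16}+\frac12)<0$. Thus $\varphi(x)=0$ for such $x$.

Writing $\xi_x$ for the first coordinate of $x$, set

$$g(x,y)=\max\Big\{\varphi(y),\ t(y)-10\|x-x^\circ\|-\frac{\varepsilon_1}4\Big\}-\varphi(x),\qquad f(x,y)=\xi_y-\xi_x .$$

Both bifunctions are convex in $y$ and satisfy Assumption 2(ii) with constant $12$. The bifunction $f$ is pseudomonotone because $f(x,y)=-f(y,x)$.

We claim that, for $x,y\in U$,

$$\varphi(y)\le\varphi(x)\ \Longrightarrow\ t(y)-10\|x-x^\circ\|-\frac{\varepsilon_1}4<\varphi(x). \tag{20}$$

If $\varphi(x)=0$, this follows from the first inequality in (19). If $\varphi(x)>0$, then $10\|x-x^\circ\|\ge5\varepsilon_1$, and it follows from the second.

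By (20), $g(x,y)$ is positive, zero or negative exactly when $\varphi(y)-\varphi(x)$ is. Therefore $g(x,x)=0$, the bifunction $g$ is pseudomonotone on $U$, and $S$ is the set of minimizers of $\varphi$ on $C$. In particular, $(0,c\sigma)\in S$.

Taking $y=x$ in (20) shows that $g(x,\cdot)=\varphi-\varphi(x)$ near $x$. Hence $\partial_2g(x,x)=\partial\varphi(x)$ for $x\in C$. Order the pieces of $\varphi$ as $0$, $-\xi$, and then those indexed by $j_1,j_2,\dots$. Let the oracle return the gradient of the first piece that attains the maximum. At the $k$-th query, piece $j_k$ is at least as large as all later pieces. The answer thus depends only on the first $k$ choices.

Let $\bar x=(\bar\xi,\bar\zeta)$ be the output. Since $(0,c\sigma)\in S$, we have $G_f(\bar x)\ge\bar\xi$. If $\bar\xi\ge\varepsilon_2/4$, then $G_f(\bar x)\ge\kappa/32$. Otherwise, (18) gives

$$G_g(\bar x)\ge g(x^\circ,\bar x)\ge t(\bar x)-\frac{\varepsilon_1}4\ge\varepsilon_1\Big(1-\frac1{64}-\frac14-\frac14\Big)\ge\frac\beta{32}.$$

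The two examples prove the following theorem.

**Theorem 2.** *Let $N\ge4$ be a perfect square, and consider any deterministic subgradient method with $N$ oracle calls. There are problems satisfying Assumptions 1–3, with $R=\varrho=3$ and $\Lambda=20$, for which its output $\bar x$ behaves as follows.*

*(i) For some variational inequality on the unit ball of $\mathbb R^{16N}$, whose operator is $2$-Lipschitz and pseudomonotone on the whole space,*

$$G_g(\bar x)\ge\frac1{128\sqrt N}.$$

*(ii) For every $\beta\in[N^{-1/2},N^{-1/4}]$, there is a bilevel problem in dimension $4096N+1$, with a linear upper-level objective, such that*

$$G_g(\bar x)\ge\frac\beta{32}\qquad\text{or}\qquad G_f(\bar x)\ge\frac1{32\,\beta\sqrt N}.$$

## 6. Conclusion

Theorems 1 and 2 determine the deterministic dimension-free subgradient complexity of problems (1) and (2) under Assumptions 1–3, for fixed $\Lambda$, $R$ and $\varrho$. Up to logarithmic factors, the order $\varepsilon^{-2}$ is necessary and sufficient for a dual gap $\varepsilon$ in (1). For small lower-level and upper-level tolerances $\varepsilon_1\le\varepsilon_2$ in (2), the corresponding order is $(\varepsilon_1\varepsilon_2)^{-2}$.

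In this sense, a pseudomonotone equilibrium problem needs essentially no more evaluations than nonsmooth convex minimization. Over a pseudomonotone lower level, a pseudomonotone upper level needs essentially no more than a linear one.

We have not determined whether the logarithms can be removed, or what the complexity is when $\varepsilon_2$ is much smaller than $\varepsilon_1$. It also remains open whether these rates can be attained with polynomial auxiliary computation.
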